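\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{known}{Theorem}
\renewcommand{\theknown}{\Alph{known}}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\jump}{\operatorname{jump}}
\newcommand{\br}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title[Controllability at rational and irrational times]{Global controllability of the Kawahara equation at rational and irrational times}
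\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nonlinear Kawahara equation on the circle, with mean-zero states and a force in the span of $\cos x$ and $\sin x$. Ahamed and Mondal proved that it is globally approximately controllable in $H^s$, $s\in\N$, at any time $T>0$. We show that in other norms the answer depends on the arithmetic of $T$. In $C^m$ and in $W^{m,p}$ ($1\le p<\infty$, $p\neq2$, with $m\ge1$ if $p<2$), global approximate controllability holds if and only if $T/\pi$ is rational. A datum of bounded variation with a jump can be steered arbitrarily close to a continuous target in the uniform norm if and only if $T/\pi$ is irrational. Both results rest on a sharp description of the reachable set: for $u_0\in H^s$, $s\ge0$, the differences between the reachable states and the linear evolution of $u_0$ form a dense subset of the mean-zero space $H^{s+3}_0$. An explicit example shows that the number $3$ cannot be increased.
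\end{abstract}

\keywords{Kawahara equation, approximate controllability, Talbot effect, nonlinear smoothing, normal form.}
\subjclass[2020]{93B05, 35Q53, 42A45}
\maketitle

\section{Introduction}

The Kawahara equation \cite{Kaw} models long waves in media where third-order and fifth-order dispersion are comparable. We study the associated control problem on $\T=\mathbb{R}/2\pi\Z$,
\begin{equation}\label{eq:K}
\begin{cases}
u_t-u_{xxxxx}+u_{xxx}+uu_x=\eta(t,x)&\text{in }(0,T)\times\T,\\
u(0)=u_0.
\end{cases}
\end{equation}
States and forces are real and have mean zero. We write $\N=\{0,1,\dots\}$ and $\Z^*=\Z\setminus\{0\}$. The mean-zero Sobolev space $H_0^s$ carries the norm
\[
\|g\|_s^2=\sum_{k\in\Z^*}|k|^{2s}|\hat g(k)|^2,\qquad \hat g(k)=\frac1{2\pi}\int_\T g(x)e^{-ikx}\,dx,
\]
and we put $L^2_0=H^0_0$ and $\|\cdot\|=\|\cdot\|_0$. A solution always means a distributional solution in $C([0,T];L_0^2)$. Its value at time $t$ is denoted by $\cR_t(u_0,\eta)$. The linear part of the equation generates the group $\cW(t)$, which multiplies $\hat g(k)$ by $e^{it\omega(k)}$, where
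\[
\omega(k)=k^5+k^3 .
\]

Controls localized in space were studied by Zhang and Zhao \cite{ZZ}. Here the controls are localized in frequency. They take values in
\[
\cH(I)=\operatorname{span}_{\mathbb R}\{\cos kx,\ \sin kx:\ k\in I\},
\]
where $I\subset\Z^*$ is nonempty, finite and symmetric ($I=-I$). Such a set is a \emph{generator} if its greatest common divisor is $1$. The basic example is $I=\{\pm1\}$.

\begin{definition}[Approximate controllability in $X$]
Let $X\subset L^2_0$ be a Banach space, and put $\|g\|_X=\infty$ for $g\notin X$. Set
\[
d_X(T;u_0,u_1)=\inf_\eta\|\cR_T(u_0,\eta)-u_1\|_X,
\]
where $\eta$ runs over the piecewise constant controls with values in $\cH(I)$. Equation \eqref{eq:K} is approximately controllable in $X$ at time $T$ if $d_X(T;u_0,u_1)=0$ for all $u_0,u_1\in X$.
\end{definition}

Our starting point is the following result of Ahamed and Mondal.

\begin{known}[{\cite[Theorem 1.1]{AM}}]\label{thm:A}
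Let $s\in\N$. Equation \eqref{eq:K} is approximately controllable in $H^s_0$ at every time $T>0$ if and only if $I$ is a generator.
\end{known}

There are analogous theorems for the KdV equation \cite{Chen} and, more recently, for the Benjamin--Ono equation \cite{Zhao}. In all of them the error is measured in an $L^2$-based Sobolev space that contains the initial state. We ask how far the norm in Theorem \ref{thm:A} can be strengthened, and whether the controllability time remains arbitrary. For example, can a continuous wave, or a step, be made uniformly small at a prescribed time?

The answer involves the Talbot effect. When $T/\pi$ is rational, $\cW(T)$ is a finite combination of translations (see \cite{BK,Tay} for the Schr\"odinger group). At the other times we have the following case of a theorem of Oskolkov on polynomial dispersion relations.

\begin{known}[{\cite[Proposition 14]{Osk}}; see also {\cite[Section 1]{ES}}]\label{thm:B}
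If $g$ has bounded variation on $\T$ and $T/\pi$ is irrational, then $\cW(T)g$ is continuous.
\end{known}

We now state our results. The first shows that the exponent $p=2$ is essential for controllability at any time.

\begin{theorem}\label{thm:rational}
Let $T>0$ and $m\in\N$. Let $X$ be the mean-zero subspace of $C^m(\T)$, or of $W^{m,p}(\T)$ with $1\le p<\infty$, $p\ne2$, and $m\ge1$ if $p<2$. Then \eqref{eq:K} is approximately controllable in $X$ at time $T$ if and only if $I$ is a generator and $T/\pi$ is rational.

If $T/\pi$ is irrational, there is a residual set of data $u_0\in X$ such that $\cR_T(u_0,\eta)\notin X$ for every $\eta\in L^2(0,T;H_0^{m+3})$.
\end{theorem}

For data with jumps, the good and the bad times are exchanged. Write $\jump(g)=\sup_x|g(x+)-g(x-)|$.

\begin{theorem}\label{thm:jump}
Let $T>0$ and let $I$ be a generator. Let $u_0$ have bounded variation and let $u_1$ be continuous, both with mean zero.
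\begin{enumerate}[(i)]
\item If $T/\pi$ is irrational, then $d_{L^\infty}(T;u_0,u_1)=0$.
\item If $T=2\pi a/q$ with positive integers $a,q$, then
\[
d_{L^\infty}(T;u_0,u_1)=\frac12\jump(\cW(T)u_0)\ \ge\ \frac{\jump(u_0)}{2\sqrt q}.
\]
\end{enumerate}
\end{theorem}

Both theorems are deduced from the next one, whose proof occupies most of the paper.

\begin{theorem}\label{thm:dense}
Let $s\ge0$ be real.
\begin{enumerate}[(i)]
\item Let $I$ be a generator, $T>0$ and $u_0\in H_0^s$. Then
\[
\big\{\cR_T(u_0,\eta)-\cW(T)u_0:\ \eta\text{ piecewise constant with values in }\cH(I)\big\}
\]
is a dense subset of $H_0^{s+3}$.
\item The exponent $s+3$ is optimal. For the datum
\begin{equation}\label{eq:lac}
u_0(x)=\sum_{l\ge1}l^{-1}4^{-ls}\cos(4^lx)\in H_0^s,
\end{equation}
one has $\cR_T(u_0,\eta)-\cW(T)u_0\notin H^r_0$ for every $r>s+3$, every $T>0$, every $I$ and every $\eta\in L^2(0,T;\cH(I))$.
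\end{enumerate}
\end{theorem}

\begin{remark}
Since $H_0^{s+3}$ is dense in $H^s_0$, Theorem \ref{thm:dense}(i) contains the sufficiency part of Theorem \ref{thm:A}, for all real $s\ge0$. To see the gain, note that $\cW(\pi)=\Id$. Thus two modes can return any state in $L^2_0$ to itself at time $\pi$, with an error that is arbitrarily small in $C^2$. At the same time $T=\pi$, no such control reduces the uniform norm of $\operatorname{sgn}(\sin x)$ below $1$, whereas at time $T=1$ this norm can be made arbitrarily small. We do not treat data outside $L^2$, and we do not estimate the size of the controls.
\end{remark}

Several ingredients come from earlier work. The saturation scheme is that of Agrachev and Sarychev \cite{AS1,AS2}, and short pulses of large amplitude are used as in \cite{Ner,AM}. The normal form follows the differentiation by parts of Babin, Ilyin and Titi \cite{BIT}. Erdo\u{g}an and Tzirakis \cite{ET} combined nonlinear smoothing with Oskolkov's theorem for KdV. Smoothing estimates for the Kawahara equation were proved in \cite{AKS,Kim}, and Kim \cite{Kim} deduced the Talbot effect for the unforced equation. Our obstructions in Theorems \ref{thm:rational} and \ref{thm:jump} follow this line of reasoning. The main new point is the density in Theorem \ref{thm:dense}(i). It does not follow directly from Theorem \ref{thm:A} and smoothing, since the smoothing bounds deteriorate as the controls grow.

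The idea of the proof is as follows. To move in the direction $-\zeta\zeta_x$, the usual construction adds $K^2\zeta$ to the state during a time $K^{-4}$, with $K$ large. This pulse also scatters the frequencies $|k|\sim K$ of the datum, by a relative amount of order $|k|^{-1}$. In $H^{s+3}$ we can afford only $|k|^{-3}$. We therefore follow the pulse by a weak \emph{echo}, of amplitude $O(K^{-1})$, which oscillates at the transition frequencies $\omega(k)-\omega(k-j)$ and cancels the first-order scattering. This choice is akin to the moment method in bilinear control \cite{BL}. The second-order scattering is a commutator, and it has the admissible size $|k|^{-3}$. The echo is too weak to undo the displacement $-\zeta\zeta_x$.

Section \ref{sec:props} states the analytic propositions, and Section \ref{sec:alg} collects the algebraic and arithmetic facts. The three theorems are proved in Section \ref{sec:main}, and the propositions in Section \ref{sec:proofs}.

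\section{Well-posedness and Asymptotic Properties}\label{sec:props}

Throughout, $s\ge0$, $J\subset\Z^*$ is a nonempty finite symmetric set, $n=\max J$, and $\br{k}=1+|k|$. We write
\[
L=\partial_x^5-\partial_x^3,\qquad Q(u,v)=-\tfrac12(uv)_x,\qquad \cA_bv=-(bv)_x,
\]
so that \eqref{eq:K} reads $u_t=Lu+Q(u,u)+\eta$. For functions of time, $\|f\|_{L^1}=\int\|f(t)\|\,dt$.

\begin{proposition}[Well-posedness and smoothing]\label{prop:wp}
For $u_0\in H_0^s$ and $\eta\in L^2(0,T;H_0^{s+3})$, problem \eqref{eq:K} has a unique solution $u$, and $u-\cW(\cdot)u_0\in C([0,T];H_0^{s+3})$.
\end{proposition}

For $b\in C_c^\infty((0,T);\cH(J))$ we also consider the extended system
\begin{equation}\label{eq:ext}
v_t=Lv+Q(v,v)+\cA_bv+f,\qquad v(0)=u_0 .
\end{equation}
Its solution is
\begin{equation}\label{eq:shift}
v(t)=\cR_t\big(u_0,\ f+b_t-Lb-Q(b,b)\big)-b(t).
\end{equation}

We need a way to say that the term $\cA_bv$ has little net effect on high frequencies. A matrix $U=(U_{kl})_{k,l\in\Z^*}$, acting on Fourier coefficients, has \emph{width} $\beta$ if $U_{kl}=0$ for $|k-l|>\beta$. Put
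\[
|U|_\alpha=\sup_{k,l}|k|^{-\alpha}|U_{kl}| .
\]
These norms are nonincreasing in $\alpha$ and invariant under conjugation by $\cW(t)$. Let $\Pi_\Lambda$ be the projection onto the frequencies $|k|>\Lambda$. If $U$ and $V$ have width $\beta$, then for all $\Lambda\ge0$,
\begin{equation}\label{eq:band}
|UV|_{\alpha+\alpha'}\le C|U|_\alpha|V|_{\alpha'},\qquad
\|\Pi_\Lambda Ug\|_{r-\alpha}\le C|U|_\alpha\|\Pi_{\Lambda-\beta}\,g\|_r,
\end{equation}
where $C$ depends only on $\beta$ and the exponents. Finally, let
\[
A_b(t)=\cW(-t)\cA_{b(t)}\cW(t).
\]

\begin{definition}\label{def:transp}
A corrector on $[t_0,t_1]$ is a family $\Gamma(t)$ of matrices of width $4n$, with absolutely continuous entries, such that $\Gamma(t_0)=\Gamma(t_1)=\Id$. A function $b\in C_c^\infty((0,T);\cH(J))$ is $M$-transparent if there is a corrector on $[0,T]$ with
\[
\|b\|_{L^1}+\sup_t|\Gamma(t)-\Id|_{-1}+\int_0^T|\dot\Gamma+\Gamma A_b|_{-3}\,dt\le M .
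\]
\end{definition}

In particular $b=0$ is $M$-transparent for every $M\ge0$, with $\Gamma=\Id$.

\begin{proposition}[Stability]\label{prop:stab}
Fix $u_0\in H_0^s$ and $M>0$. For small $h>0$, let $b_h$ be $M$-transparent, let $f_h\in L^2(0,T;\cH(J))$ satisfy $\|f_h\|_{L^1}\le M$, and let $v_h$ be the corresponding solution of \eqref{eq:ext}.
\begin{enumerate}[(i)]
\item The family $v_h$ is bounded in $C([0,T];L_0^2)$, and the family $v_h(T)-\cW(T)u_0$ is relatively compact in $H_0^{s+3}$.
\item Suppose in addition that, for some $f\in L^\infty(0,T;\cH(J))$,
\[
\|b_h\|_{L^1}+\sup_{t\le T}\Big\|\int_0^t(f_h-f)\,d\theta\Big\|\to0\qquad(h\to0).
\]
Then $\|v_h(T)-\cR_T(u_0,f)\|_{s+3}\to0$.
\end{enumerate}
\end{proposition}

The next statement is the central construction.

\begin{proposition}[Pulse and echo]\label{prop:echo}
There is a constant $C_J$ with the following property. For any $t_0<t_1$, any $\varepsilon>0$ and any $\zeta\in\cH(J)$ with $\|\zeta\|\le1$, there are $b\in C_c^\infty((t_0,t_1);\cH(J))$ and a corrector $\Gamma$ on $[t_0,t_1]$ such that
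\begin{gather}
\|b\|_{L^1}\le\varepsilon,\qquad \int_{t_0}^{t_1}\|b\|^2dt\le\|\zeta\|^2+\varepsilon,\qquad
\Big\|\int_{t_0}^{t_1}Q(b,b)\,dt-Q(\zeta,\zeta)\Big\|\le\varepsilon,\label{eq:echo1}\\
\sup_t|\Gamma(t)-\Id|_{-1}\le C_J,\qquad
\int_{t_0}^{t_1}|\dot\Gamma+\Gamma A_b|_{-3}\,dt\le C_J\|\zeta\|^2+\varepsilon.\label{eq:echo2}
\end{gather}
\end{proposition}

The last proposition exhibits a phase shift of order $k^{-3}$ which no control can remove, because it has a sign.

\begin{proposition}[Asymptotic phase]\label{prop:phase}
Let $u_0$ be given by \eqref{eq:lac}, let $\eta\in L^2(0,T;\cH(J))$, and let $u$ solve \eqref{eq:K}. Then, as $k=4^l\to\infty$,
\[
k^3\left(\frac{e^{-iT\omega(k)}\hat u(T,k)}{\hat u_0(k)}-1\right)\longrightarrow\frac i5\int_0^T\|u(t)\|^2\,dt .
\]
\end{proposition}

\section{Some Algebraic Results}\label{sec:alg}

We begin with a version of the saturation lemma \cite[Lemma 3.1]{AM}. Put $I_0=I$ and $I_{l+1}=\big(I_l\cup(I_l+I_l)\big)\setminus\{0\}$.

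\begin{lemma}\label{lem:sat}
Every element of $\cH(I_{l+1})$ is a finite sum $\eta+\sum_iQ(\zeta_i,\zeta_i)$ with $\eta,\zeta_i\in\cH(I_l)$. If $I$ is a generator, then $\bigcup_lI_l=\Z^*$.
\end{lemma}

\begin{proof}
For $j,j'\in I_l$ and $\theta\in\mathbb R$, let $\zeta_1=\cos(jx+\theta)+\cos j'x$ and $\zeta_2=\sin(jx+\theta)-\sin j'x$. Then
\[
Q(\zeta_1,\zeta_1)+Q(\zeta_2,\zeta_2)=(j+j')\sin\big((j+j')x+\theta\big).
\]
Varying $\theta$, rescaling and adding gives the first claim. The second holds because $I$ is symmetric and $I_l\cup\{0\}$ contains all sums of at most $2^l$ elements of $I$.
\end{proof}

Next we record the arithmetic of $\omega$. Put
\[
D(k_1,k_2)=5(k_1^2+k_1k_2+k_2^2)+3\ \ge\ \tfrac{15}4\max(k_1^2,k_2^2).
\]
If $k=k_1+k_2$, then
\begin{equation}\label{eq:res2}
\omega(k)-\omega(k_1)-\omega(k_2)=kk_1k_2D(k_1,k_2).
\end{equation}
If $k=k_1+k_2+k_3$, then
\begin{equation}\label{eq:res3}
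\Omega:=\omega(k)-\sum_{i=1}^3\omega(k_i)=(k-k_1)(k-k_2)(k-k_3)\Big(\tfrac52(k^2+k_1^2+k_2^2+k_3^2)+3\Big).
\end{equation}
For $j\in J$, define the transition frequencies $\Delta_j(k)=\omega(k)-\omega(k-j)$ and the set $Y_j=\{|k-j/2|:k\in\Z\}$.

\begin{lemma}\label{lem:gap}
We have $\Delta_j(k)=\lambda_j(|k-j/2|)$, where
\[
\lambda_j(y)=j\Big(5y^4+\big(\tfrac52j^2+3\big)y^2+\tfrac1{16}j^4+\tfrac14j^2\Big).
\]
With positive constants depending only on $J$,
\begin{gather*}
c\br k^4\le|\Delta_j(k)|\le C\br k^4,\qquad|\Delta_j'(k)|\le C\br k^3\qquad(k\in\mathbb R),\\
|\lambda_j(y)-\lambda_j(y_0)|\ge c\,|y-y_0|\,(1+y+y_0)^3\qquad(y,y_0\in Y_j).
\end{gather*}
\end{lemma}

\begin{proof}
Expanding $\omega(y+j/2)-\omega(y-j/2)$ gives the formula, and hence the first line of estimates. Moreover,
\[
|\lambda_j(y)-\lambda_j(y_0)|\ge5|y^4-y_0^4|\ge5|y-y_0|(y^3+y_0^3),
\]
and $y+y_0\ge1$ whenever $y\ne y_0$.
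\end{proof}

The last lemma concerns the linear group only. Part (i) is classical. We claim no novelty for part (ii), but include a proof.

\begin{lemma}\label{lem:talbot}
\begin{enumerate}[(i)]
\item If $T=2\pi a/q$, then $\cW(T)g=\sum_{r\in\Z/q\Z}\gamma_r\,g(\cdot-2\pi r/q)$, and the matrix $(\gamma_{r-r'})$ is unitary.
\item If $T/\pi$ is irrational and $X$ is as in Theorem \ref{thm:rational}, then $\{g\in X:\cW(T)g\in X\}$ is meagre in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The sequence $e^{iT\omega(k)}$ is $q$-periodic, so it can be written as $\sum_r\gamma_re^{-2\pi irk/q}$. Its values are the eigenvalues of the circulant matrix $(\gamma_{r-r'})$, and they have modulus one.

(ii) The set in question is a Banach space for the graph norm. Suppose that it is not meagre. By the open mapping theorem, $\cW(T)$ is then bounded on $X$. Since $\cW(T)$ commutes with $\partial_x^m$ and fixes constants, it is bounded on $L^p(\T)$ or on $C(\T)$. By duality, $e^{iT\omega}$ is a Fourier multiplier of complex $L^p(\T)$ for some $p\in[1,2)$. Let $\kappa$ be its norm.

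The multiplier norm is submultiplicative. It is unchanged if the symbol is shifted, conjugated, or multiplied by $e^{i\ell(k)}$ with $\ell$ real and affine. Take three successive finite differences of $\omega$, with steps $h\in\Z$, $1$ and $1$. The result is $60hk^2$ plus an affine function of $k$. Hence $e^{60iThk^2}$ has multiplier norm at most $\kappa^8$ for every $h\in\Z$.

The numbers $60Th$ are dense modulo $2\pi$. Testing on trigonometric polynomials, we get the same bound for $e^{i\theta k^2}$ for all real $\theta$. Now take $\theta=2\pi/q$ with $q$ an odd prime. The corresponding operator is a combination of the $q$ translations by $2\pi r/q$. Its coefficients are normalized Gauss sums, of modulus $q^{-1/2}$. On functions supported in an arc shorter than $2\pi/q$, it multiplies the $L^p$ norm by $q^{1/p-1/2}$. This exceeds $\kappa^8$ for large $q$, a contradiction.
\end{proof}

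\section{Approximate Controllability}\label{sec:main}

\begin{proof}[\bf Proof of Theorem \ref{thm:dense}]
(i) Let $\cS(J)$ be the closure in $H_0^{s+3}$ of the set of all $\cR_T(u_0,\eta)-\cW(T)u_0$ with $\eta$ piecewise constant and $\cH(J)$-valued. This makes sense by Proposition \ref{prop:wp}. Piecewise constant functions are dense in $L^1$. Hence, by Proposition \ref{prop:stab}(ii) with $b_h=0$, the set $\cS(J)$ also contains $\cR_T(u_0,\eta)-\cW(T)u_0$ for every $\eta\in L^\infty(0,T;\cH(J))$. We must show that $\cS(I)=H_0^{s+3}$.

\smallskip
\noindent\textbf{Step 1: $\cS(I_{l+1})\subset\cS(I_l)$.} Let $f$ be piecewise constant with values in $\cH(I_{l+1})$. By Lemma \ref{lem:sat},
\[
f=\eta+\sum_{i=1}^dQ(\zeta_i,\zeta_i),
\]
where $\eta$ and the $\zeta_i$ are piecewise constant with values in $\cH(I_l)$.

For small $h$, divide $[0,T]$ into cells of length at most $h$ on which these functions are constant. Cut each cell into $d$ intervals. If the cell has length $\ell$, apply Proposition \ref{prop:echo} on its $i$-th interval with $J=I_l$ and $\zeta=\sqrt\ell\,\zeta_i$. Choose the tolerances $\varepsilon$ so that their sum over all intervals is at most $h$.

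Concatenation gives $b_h\in C_c^\infty((0,T);\cH(I_l))$ and a corrector $\Gamma_h$ on $[0,T]$ with
\[
\|b_h\|_{L^1}\le h,\qquad\sup_t|\Gamma_h-\Id|_{-1}\le C_J,\qquad
\int_0^T|\dot\Gamma_h+\Gamma_hA_{b_h}|_{-3}\,dt\le C_J\sum_{i=1}^d\int_0^T\|\zeta_i\|^2dt+h .
\]
Thus $b_h$ is $M$-transparent with $M$ independent of $h$.

Put $f_h=\eta+Q(b_h,b_h)$. This function takes values in $\cH(I_{l+1})$, and by \eqref{eq:echo1} it is bounded in $L^1$. Also by \eqref{eq:echo1}, the primitive of $f_h-f$ has norm at most $h$ at the endpoints of the cells, and it varies by $O(h)$ within each cell. We may therefore apply Proposition \ref{prop:stab}(ii) with the set $I_{l+1}$. In view of \eqref{eq:shift} and $b_h(T)=0$, it gives
\[
\big\|\cR_T(u_0,\ \eta+\partial_tb_h-Lb_h)-\cR_T(u_0,f)\big\|_{s+3}\to0 .
\]
Each control $\eta+\partial_tb_h-Lb_h$ belongs to $L^\infty(0,T;\cH(I_l))$, which proves the inclusion.

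\smallskip
\noindent\textbf{Step 2: a final impulse.} Let $g$ be a mean-zero trigonometric polynomial. Then $g\in\cH(I_l)$ for some $l$. Let $u$ be the solution with zero force, and let $u_h$ be the solution with force $h^{-1}\mathbf 1_{(T-h,T)}\,g$. These solutions agree up to time $T-h$, and they are bounded in $L^2_0$ by Proposition \ref{prop:stab}(i). Integrating the equations over $(T-h,T)$ gives
\[
\|u_h(T)-u(T)-g\|_{-5}\le Ch .
\]
By the compactness in Proposition \ref{prop:stab}(i), $u_h(T)-u(T)\to g$ in $H_0^{s+3}$. Hence
\[
u(T)-\cW(T)u_0+g\in\cS(I_l)\subset\cS(I).
\]
As $g$ varies, these points are dense in $H_0^{s+3}$.

\smallskip
(ii) The limit in Proposition \ref{prop:phase} is nonzero, because $u$ is continuous in $L^2_0$ and $u_0\neq0$. So for large $k=4^l$, the $k$-th coefficient of $\cR_T(u_0,\eta)-\cW(T)u_0$ has modulus at least $c\,l^{-1}k^{-s-3}$. This excludes membership in $H^r_0$ for $r>s+3$.
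\end{proof}

Theorem \ref{thm:dense}(i) has the following consequence. If $I$ is a generator, $u_0\in H_0^s$, and $H_0^{s+3}$ embeds continuously in $X$, then
\begin{equation}\label{eq:dist}
d_X(T;u_0,u_1)=\inf_{g\in H_0^{s+3}}\|\cW(T)u_0-u_1+g\|_X .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{thm:rational}]
Take $s=m-1$ in the case $p<2$, and $s=m$ in the other cases. Then $H_0^{s+3}\subset X\subset H_0^s$, and smooth functions are dense in $X$.

\smallskip
\noindent\textbf{Sufficiency.} If $T/\pi$ is rational, then $\cW(T)u_0-u_1\in X$ by Lemma \ref{lem:talbot}(i). Hence the right-hand side of \eqref{eq:dist} vanishes.

\smallskip
\noindent\textbf{Necessity.} If $\gcd I=d>1$, then by uniqueness every solution starting from $0$ is $2\pi/d$-periodic in $x$. It cannot approach $\cos x$; this is the obstruction found in \cite{AM}.

If $T/\pi$ is irrational, Lemma \ref{lem:talbot}(ii) gives a residual set of $u_0\in X$ with $\cW(T)u_0\notin X$. For every $\eta\in L^2(0,T;H_0^{m+3})$, Proposition \ref{prop:wp} gives $\cR_T(u_0,\eta)-\cW(T)u_0\in X$. Therefore $\cR_T(u_0,\eta)\notin X$.
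\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:jump}]
Put $F=\cW(T)u_0-u_1$. If $T/\pi$ is irrational, then $F$ is continuous by Theorem \ref{thm:B}. If $T/\pi$ is rational, then $F$ has one-sided limits everywhere by Lemma \ref{lem:talbot}(i). In both cases $F$ is a uniform limit of step functions.

Every continuous $g$ satisfies $\|F+g\|_{L^\infty}\ge\frac12\jump(F)$. Conversely, let $\psi_h$ be an even nonnegative mollifier supported in $(-h,h)$. Then $F*\psi_h$ is smooth with mean zero, and
\[
\limsup_{h\to0}\|F-F*\psi_h\|_{L^\infty}\le\tfrac12\jump(F).
\]
Indeed, this inequality is clear for step functions and passes to uniform limits. By \eqref{eq:dist} with $s=0$, we get $d_{L^\infty}(T;u_0,u_1)=\frac12\jump(F)$. This proves (i) and the equality in (ii).

By Lemma \ref{lem:talbot}(i), the vector of jumps of $\cW(T)u_0$ at the $q$ points $x+2\pi r/q$ is a unitary image of the vector of jumps of $u_0$ at the same points. One of its entries therefore has modulus at least $q^{-1/2}|u_0(x+)-u_0(x-)|$. Taking the supremum over $x$ completes the proof.
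\end{proof}

\section{Proof of Propositions \ref{prop:wp}--\ref{prop:phase}}\label{sec:proofs}

\subsection{The normal form and its properties}

The $d$-linear operator with symbol $m$ has $k$-th Fourier coefficient
\[
\sum_{k_1+\dots+k_d=k}m(k_1,\dots,k_d)\,\hat g_1(k_1)\cdots\hat g_d(k_d),\qquad k,k_i\in\Z^*.
\]
By the Cauchy--Schwarz inequality and $|k|\le d\prod|k_i|$, it is bounded from $(H_0^s)^d$ to $H_0^s$ for every $s\ge0$, provided that
\begin{equation}\label{eq:CS}
\sup_k\sum_{k_1+\dots+k_d=k}|m|^2<\infty .
\end{equation}
Similarly, $|k|^s|\widehat{Q(u,v)}(k)|\le C|k|\,\|u\|_s\|v\|_s$. Hence
\begin{equation}\label{eq:Q}
Q:H_0^s\times H_0^s\to H_0^{s-7/4}\quad\text{is bounded.}
\end{equation}
We write $k^*=\max|k_i|$ and $k_*=\min|k_i|$. A prime on a polynomial map denotes its differential.

Let $B_2(v)$ be the quadratic map with symbol
\[
m_2=-\frac1{2k_1k_2D(k_1,k_2)},\qquad\text{so that}\qquad|m_2|\le\frac C{(k^*)^3k_*}.
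\]
By \eqref{eq:CS}, its bilinear form is bounded as a map
\begin{equation}\label{eq:B2}
H_0^{s-\theta}\times H_0^s\to H_0^{s+3-\theta},\qquad0\le\theta\le2 .
\end{equation}

Since $D(k_1,k-k_1)=D(k_1,-k)$, the cubic map $B_2'(v)Q(v,v)$ has the symbol $i/(2k_1D(k_1,-k))$, restricted to $k_1\ne k$. Let $N_3(v)$ be the part of this map on which $\Omega=0$. By \eqref{eq:res3}, it comes from the triples $(j,-j,k)$ and $(j,k,-j)$ with $j\neq0,k$. These two triples coincide when $j=-k$. Pairing $j$ with $-j$ and using that $v$ is real, we find $\widehat{N_3(v)}(k)=i\nu_k(v)\hat v(k)$, where
\[
\nu_k(v)=\sum_{j\ge1,\ j\ne|k|}\frac{10k\,|\hat v(j)|^2}{D(j,k)D(j,-k)}-\frac{|\hat v(k)|^2}{2kD(k,k)} .
\]
The lower bound on $D$ and dominated convergence give
\begin{equation}\label{eq:nu}
|\nu_k(v)|\le C|k|^{-3}\|v\|^2,\qquad\lim_{k\to\infty}k^3\nu_k(v)=\tfrac15\|v\|^2 .
\end{equation}

Let $B_3(v)$ be the cubic map with symbol
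\[
m_3=\frac{1}{2k_1D(k_1,-k)\,\Omega}\quad\text{if }\Omega\neq0,\qquad m_3=0\quad\text{if }\Omega=0 .
\]
Let $\mu_1\le\mu_2\le\mu_3$ be the numbers $|k-k_i|$. Since $\sum_i(k-k_i)=2k$, we have $\mu_3\ge\frac23k^*$. Therefore
\[
|m_3|\le\frac C{k^2(k^*)^3\mu_1\mu_2}\qquad(\Omega\ne0).
\]
For fixed $k$, any two of the differences $k-k_i$ determine the triple. So the symbol $(\mu_1\mu_2)^{-1}$, restricted to $\Omega\neq0$, satisfies \eqref{eq:CS}. It follows that the trilinear form of $B_3$ is bounded as a map
\begin{equation}\label{eq:B3}
H_0^{s-\theta}\times H_0^s\times H_0^s\to H_0^{s+5-\theta},\qquad0\le\theta\le2,
\end{equation}
with the rough factor in any position.

Finally, put
\[
N_4(v)=B_3'(v)Q(v,v),\qquad\cB=B_2+B_3,\qquad\cN=N_3+N_4 .
\]
By \eqref{eq:Q}--\eqref{eq:B3}, $\cB$ and $\cN$ are continuous polynomial maps from $H_0^s$ to $H_0^{s+3}$. In particular they are Lipschitz on bounded sets. Moreover, $N_4$ is a continuous polynomial map from $H^s_0$ to $H_0^{s+13/4}$.

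\begin{lemma}\label{lem:nf}
\begin{enumerate}[(i)]
\item Suppose that $v\in C([0,T];L^2_0)$ solves $v_t=Lv+Q(v,v)+g$ with $g\in L^1(0,T;H_0^{-1})$. Then
\[
(\partial_t-L)\big(v+\cB(v)\big)=\cN(v)+g+\cB'(v)g .
\]
\item The expression $\Theta(b,v)=\cB'(v)\cA_bv-\cA_b\cB(v)$ defines a continuous polynomial map from $\cH(J)\times H_0^s$ to $H_0^{s+3}$, which is linear in $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $w$ be real, absolutely continuous in time, and supported on finitely many modes. Put $F=w_t-Lw$. By \eqref{eq:res2} and \eqref{eq:res3},
\begin{align*}
(\partial_t-L)B_2(w)&=-Q(w,w)+B_2'(w)F,\\
(\partial_t-L)B_3(w)&=N_3(w)-B_2'(w)Q(w,w)+B_3'(w)F .
\end{align*}
Take $w=(\Id-\Pi_\Lambda)v$ and let $\Lambda\to\infty$. Then $w\to v$ in $C([0,T];L_0^2)$ and $F\to Q(v,v)+g$ in $L^1(0,T;H_0^{-7/4})$. By \eqref{eq:Q}--\eqref{eq:B3}, both identities pass to the limit in the sense of distributions. Adding them to the equation for $v$ gives the claim.

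(ii) The contribution of $B_3$ is controlled by \eqref{eq:B3} with $\theta=1$ and $\theta=0$. For $B_2$ we need a cancellation. By linearity we may take $b=e^{ijx}$. The output frequency is then $k=k_1+k_2+j$, and for $k\neq0$ the symbol is
\[
-i\big[(k_1+j)m_2(k_1+j,k_2)+(k_2+j)m_2(k_1,k_2+j)-k\,m_2(k_1,k_2)\big].
\]
The three terms are absent when $k_1=-j$, $k_2=-j$ and $k_1+k_2=0$, respectively. When all are present, the symbol equals
\[
\frac i2\left[\frac1{k_2}\Big(\frac1{D(k_1+j,k_2)}-\frac1D\Big)+\frac1{k_1}\Big(\frac1{D(k_1,k_2+j)}-\frac1D\Big)-\frac j{k_1k_2D}\right],\qquad D=D(k_1,k_2).
\]
This is $O\big((k^*)^{-3}k_*^{-1}\big)$.

In the three exceptional cases, the symbol differs from the last expression by terms bounded by $|k_2D(0,k_2)|^{-1}$, $|k_1D(k_1,0)|^{-1}$ and $|j|\,|k_1k_2D|^{-1}$, respectively. On the corresponding sets these terms are also $O\big((k^*)^{-3}k_*^{-1}\big)$. The Cauchy--Schwarz argument behind \eqref{eq:B2} now gives a gain of three derivatives.
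\end{proof}

Let $v$ solve \eqref{eq:ext}, and put
\[
z=\cW(-t)\big(v+\cB(v)\big),\qquad G=f+\cB'(v)f+\cN(v)+\Theta(b,v).
\]
Lemma \ref{lem:nf}(i), with $g=\cA_bv+f$, gives $\dot z=A_bz+\cW(-t)G$. For any corrector $\Gamma$ on $[0,T]$ we obtain
\begin{equation}\label{eq:master}
\Gamma(t)z(t)=u_0+\cB(u_0)+\int_0^t\Big[(\dot\Gamma+\Gamma A_b)z+\Gamma\,\cW(-\theta)G\Big]\,d\theta .
\end{equation}
This identity holds coefficient by coefficient, since each row of $\Gamma$ has finitely many nonzero entries.

\subsection{Proof of Proposition \ref{prop:wp}}

We use the following existence statement from \cite[Proposition 2.1]{AM}: if $r\in\N$, $u_0\in H^r_0$ and $\eta\in L^2(0,T;H_0^r)$, then \eqref{eq:K} has a solution in $C([0,T];H_0^r)$.

\smallskip
\noindent\textbf{Uniqueness and continuous dependence.} Let $w$ be the difference of two solutions with the same force. We estimate $(\Id-\Pi_\Lambda)w$ by Duhamel's formula and \eqref{eq:Q}. We estimate $\Pi_\Lambda w$ by \eqref{eq:master} with $b=0$, $\Gamma=\Id$ and $f=\eta$. This gives
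\[
\|w(t)\|\le C\|w(0)\|+C\Lambda^{-3}\|w(t)\|+C\int_0^t\big(\Lambda^{7/4}+\|\eta\|\big)\|w\|\,d\theta\qquad(\Lambda\ge1),
\]
where $C$ depends only on the $L^2$ bounds of the two solutions. Fix $\Lambda$ large and apply Gronwall's lemma. We obtain uniqueness, together with Lipschitz dependence on $u_0$ in $L^2_0$ among uniformly bounded solutions.

\smallskip
\noindent\textbf{A uniform estimate.} Let $v$ solve \eqref{eq:ext}, where $b$ is $M$-transparent and $f\in L^2(0,T;H_0^{s+3})$ satisfies $\int_0^T\|f\|_{s+3}\,dt\le M$. We claim that
\begin{equation}\label{eq:apriori}
\sup_{t\le T}\|v(t)-\cW(t)u_0\|_{s+1}\le C(s,T,J,M,\|u_0\|_s).
\end{equation}
For data in $H^3_0$, the energy inequality
\[
\frac d{dt}\|v\|^2\le\|b_x\|_{L^\infty}\|v\|^2+2\|f\|\,\|v\|
\]
bounds $\sup_t\|v(t)\|$ in terms of $J$, $M$ and $\|u_0\|$. By \eqref{eq:shift} and continuous dependence, this bound extends to data in $L^2_0$.

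Suppose now that $v$ is bounded in $H_0^r$ for some $r\in[0,s]$. Then $z$ is bounded in $H_0^r$, and by Lemma \ref{lem:nf}(ii), $G$ is bounded in $L^1(0,T;H_0^{r+3})$. By \eqref{eq:master} and \eqref{eq:band}, $\Gamma z-u_0$ is bounded in $H^{r+3}$. Since $|\Gamma-\Id|_{-1}\le M$, it follows that $z-u_0$ is bounded in $H_0^{r+1}$. The same is then true of
\[
v-\cW(t)u_0=\cW(t)(z-u_0)-\cB(v).
\]
In particular, $v$ is bounded in $H_0^{\min(r+1,s)}$. Starting from $r=0$, we reach \eqref{eq:apriori} after finitely many steps.

\smallskip
\noindent\textbf{Smoothing.} Take $b=0$, $\Gamma=\Id$ and $f=\eta$. By \eqref{eq:apriori} and interpolation, $u\in C([0,T];H_0^s)$. Hence $\cB(u)\in C([0,T];H_0^{s+3})$ and $G\in L^1(0,T;H_0^{s+3})$. The conclusion follows from \eqref{eq:master}. \qed

\subsection{Proof of Proposition \ref{prop:stab}}

(i) Let $z_h$, $G_h$ and $\Gamma_h$ correspond to $(b_h,f_h)$. All norms on $\cH(J)$ are equivalent, so \eqref{eq:apriori} holds uniformly in $h$. Thus $v_h(t)-\cW(t)u_0$ and $z_h(t)-u_0$ are bounded in $H_0^{s+1}$. Consequently, all the values $v_h(t)$ and $z_h(t)$ lie in one compact set $\mathcal K\subset H_0^s$.

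Since $\cH(J)$ is finite-dimensional, all the elements
\[
\cB(v_h(t))\qquad\text{and}\qquad\frac{G_h(t)}{1+\|b_h(t)\|+\|f_h(t)\|}
\]
lie in one compact set $\mathcal K'\subset H_0^{s+3}$. Apply \eqref{eq:master} at $t=T$, where $\Gamma_h(T)=\Id$. The matrices in that formula have width $5n$. By \eqref{eq:band} and Definition \ref{def:transp},
\[
\big\|\Pi_\Lambda\big(v_h(T)-\cW(T)u_0\big)\big\|_{s+3}\le C\sup_{g\in\mathcal K}\|\Pi_{\Lambda-5n}\,g\|_s+C\sup_{g\in\mathcal K'}\|\Pi_{\Lambda-5n}\,g\|_{s+3},
\]
with $C$ independent of $h$ and $\Lambda$. The right-hand side is finite for $\Lambda=0$ and tends to zero as $\Lambda\to\infty$. This proves relative compactness.

(ii) The functions
\[
e_h(t)=\int_0^t(\cA_{b_h}v_h+f_h-f)\,d\theta
\]
tend to zero in $C([0,T];H_0^{-1})$. The time derivative of $v_h-e_h$ is $Lv_h+Q(v_h,v_h)+f$, which is bounded in $L^\infty(0,T;H_0^{-5})$. By the Arzel\`a--Ascoli theorem, every sequence $h\to0$ has a subsequence along which $v_h$ converges in $C([0,T];H_0^{-6})$.

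Since the values of $v_h$ lie in $\mathcal K$, the convergence also holds in $C([0,T];L^2_0)$. The limit solves \eqref{eq:K} with force $f$. By uniqueness, $v_h(T)\to\cR_T(u_0,f)$ in $L^2_0$ as $h\to0$. By (i), the difference tends to zero in $H_0^{s+3}$. \qed

\subsection{Proof of Proposition \ref{prop:echo}}

After translating time and conjugating $\Gamma$ by $\cW(t_0)$, we may assume that $[t_0,t_1]=[0,\tau]$. Fix a real $\phi\in C_c^\infty(0,1)$ with $\int\phi^2=1$, and a nonnegative $\chi\in C_c^\infty(\tau/3,2\tau/3)$ with $\int\chi=1$. Let $K$ be large, and put $\delta=K^{-4}<\tau/3$.

In this proof, constants $C$ depend only on $J$ and $\phi$. The constants in $\lesssim$ and $O(\cdot)$ may also depend on $\tau$ and $\chi$, but not on $K$. We write $b_j,\zeta_j$ for the Fourier coefficients of $b,\zeta$, and $A=A_b$. The nonzero entries of $A$ are
\begin{equation}\label{eq:Aentries}
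A_{k,k-j}(t)=-ik\,b_j(t)\,e^{-it\Delta_j(k)},\qquad j\in J .
\end{equation}

We use two elementary facts. First, put $\mathsf r(U)=\Id-U+\frac12U^2$, the second-order truncation of $e^{-U}$. For a time-dependent matrix $U$ of finite width,
\begin{equation}\label{eq:r}
\frac d{dt}\mathsf r(U)+\mathsf r(U)\dot U=\tfrac12[\dot U,U]+\tfrac12U^2\dot U .
\end{equation}

Second, suppose that the only nonzero entries of $U$ are $U_{k,k-j}=e^{-it\Delta_j(k)}\sigma_j(k)$, $j\in J$, where
\begin{equation}\label{eq:symbol}
|\sigma_j(k)|+\br k|\sigma_j'(k)|\le\kappa\br k^{-3}\qquad(k\in\mathbb R).
\end{equation}
Then
\begin{equation}\label{eq:comm}
\big|[A(t),U]\big|_{-3}\le C\kappa\|b(t)\| .
\end{equation}
Indeed, conjugation by $\cW(t)$ removes the exponentials. For $|k|>n$, each entry in row $k$ of the commutator is then a sum of terms
\[
-ib_{j'}\big(k\,\sigma_j(k-j')-(k-j)\,\sigma_j(k)\big),\qquad j,j'\in J,
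\]
and the mean value theorem applies. In the rows $|k|\le n$, we bound the two products separately.

\smallskip
\noindent\textbf{Step 1: the pulse.} On $[0,\delta]$ define
\[
b(t)=K^2\phi(K^4t)\zeta,\qquad P(t)=\int_0^tA\,d\theta,\qquad\Gamma=\mathsf r(P).
\]
Then $P_{k,k-j}(t)=e^{-it\Delta_j(k)}\sigma_j(k)$, where
\[
\sigma_j(k)=-ikK^{-2}\zeta_j\,F\big(K^4t,K^{-4}\Delta_j(k)\big),\qquad F(a,\xi)=\int_0^a\phi(a-\theta)e^{i\theta\xi}\,d\theta .
\]
For $0\le a\le1$, integration by parts gives $|F|\le C\br\xi^{-1}$ and $|\partial_\xi F|\le C\br\xi^{-2}$. The second bound uses that $\theta\phi(a-\theta)$ vanishes at both endpoints. By Lemma \ref{lem:gap},
\[
|\sigma_j(k)|+\br k|\sigma_j'(k)|\le C\|\zeta\|\frac{K^2\br k}{K^4+\br k^4}.
\]
In particular, \eqref{eq:symbol} holds with $\kappa=CK^2\|\zeta\|$. We obtain
\[
|P|_{-1}\le C\|\zeta\|,\qquad|P|_{-3}+|A|_1\le CK^2\|\zeta\|,\qquad\big|[A,P]\big|_{-3}\le CK^4\|\zeta\|^2 .
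\]
Also $|P^2A|_{-3}\le C|P|_{-1}|P|_{-3}|A|_1\le CK^4\|\zeta\|^3$. Since $\delta=K^{-4}$, identity \eqref{eq:r} yields
\begin{equation}\label{eq:step1}
\sup_{t\le\delta}|\Gamma-\Id|_{-1}\le C,\qquad\int_0^\delta|\dot\Gamma+\Gamma A|_{-3}\,dt\le C\|\zeta\|^2 .
\end{equation}

\smallskip
\noindent\textbf{Step 2: the echo.} For $y\in Y_j$, let
\[
c_j(y)=\int_0^\delta b_j(\theta)e^{-i\lambda_j(y)\theta}\,d\theta=K^{-2}\zeta_j\int_0^1\phi(\theta)e^{-i\theta\lambda_j(y)/K^4}\,d\theta .
\]
These numbers decay rapidly in $y$, and $|c_j(y)|\le CK^{-2}(1+y/K)^{-4}$. Therefore
\begin{equation}\label{eq:c}
\sum_y|c_j(y)|\le CK^{-1},\qquad\Big(\sum_y\br y^{2\ell}|c_j(y)|^2\Big)^{1/2}\le CK^{\ell-3/2}\quad(\ell=1,2).
\end{equation}
On $[\delta,\tau]$ define $b$ by
\[
b_j(t)=-\chi(t)\sum_{y\in Y_j}c_j(y)e^{i\lambda_j(y)t},\qquad j\in J .
\]
We have $Y_{-j}=Y_j$, $\lambda_{-j}=-\lambda_j$ and $c_{-j}=\overline{c_j}$, so $b$ is real. Hence $b\in C_c^\infty((0,\tau);\cH(J))$, and
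\begin{equation}\label{eq:small}
\|b(t)\|+|A(t)|_1\lesssim K^{-1}\qquad(\delta\le t\le\tau).
\end{equation}
The pulse has $L^1$ norm $O(K^{-2})$. It contributes exactly $\|\zeta\|^2$ to $\int\|b\|^2$, and exactly $Q(\zeta,\zeta)$ to $\int Q(b,b)$. Together with \eqref{eq:small}, this proves \eqref{eq:echo1} for large $K$.

\smallskip
\noindent\textbf{Step 3: the nonresonant part of the echo.} Put $P_0=P(\delta)$ and
\[
E(t)=\int_\delta^t(A+\chi P_0)\,d\theta,\qquad\delta\le t\le\tau .
\]
We claim that, uniformly on $[\delta,\tau]$,
\begin{equation}\label{eq:E}
|E|_{-3}+\big|[\dot E,E]\big|_{-3}+|E^2\dot E|_{-3}\lesssim K^{-1/2}.
\end{equation}

Fix $j$ and $k$. Write $y_0=|k-j/2|$ and $\Delta=\Delta_j(k)=\lambda_j(y_0)$, and note that $\br{y_0}$ is comparable to $|k|$. We have $(P_0)_{k,k-j}=-ikc_j(y_0)$. Thus $\chi P_0$ cancels the term $y=y_0$ of the echo in \eqref{eq:Aentries}. Integrating the other terms by parts twice, and using Lemma \ref{lem:gap} and \eqref{eq:c}, we get
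\begin{align*}
E_{k,k-j}(t)&=ik\sum_{y\ne y_0}c_j(y)\int_\delta^t\chi(\theta)e^{i(\lambda_j(y)-\Delta)\theta}\,d\theta\\
&=k\chi(t)\sum_{y\ne y_0}\frac{c_j(y)e^{i(\lambda_j(y)-\Delta)t}}{\lambda_j(y)-\Delta}+O\big(K^{-1}|k|^{-5}\big).
\end{align*}

We compare $E$ with the matrix $E^0$ whose entries are
\[
E^0_{k,k-j}(t)=e^{-it\Delta_j(k)}\,\frac{k\,b_j(t)}{\Delta_j(k)} .
\]
By Lemma \ref{lem:gap} and \eqref{eq:small}, $E^0$ satisfies \eqref{eq:symbol} with $\kappa\lesssim K^{-1}$. Hence
\begin{equation}\label{eq:E0}
|E^0|_{-3}\lesssim K^{-1},\qquad\big|[A,E^0]\big|_{-3}\lesssim K^{-2}.
\end{equation}
Since $\frac1{\lambda-\Delta}+\frac1\Delta=\frac\lambda{\Delta(\lambda-\Delta)}$, Lemma \ref{lem:gap} gives
\[
|(E-E^0)_{k,k-j}|\lesssim|k|^{-3}\Bigg(|c_j(y_0)|+\sum_{y\ne y_0}\frac{\br y^4\,|c_j(y)|}{|y-y_0|\,(1+y+y_0)^3}\Bigg)+K^{-1}|k|^{-5}.
\]
For $\ell=1,2$ we have $\br y^4(1+y+y_0)^{-3}\le\br y^\ell\br{y_0}^{1-\ell}$. The differences $y-y_0$ are distinct nonzero integers, so the Cauchy--Schwarz inequality and \eqref{eq:c} give $|E-E^0|_{-2-\ell}\lesssim K^{\ell-3/2}$. That is,
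\begin{equation}\label{eq:EE0}
|E-E^0|_{-3}\lesssim K^{-1/2},\qquad|E-E^0|_{-4}\lesssim K^{1/2}.
\end{equation}

From \eqref{eq:small}, \eqref{eq:E0} and \eqref{eq:EE0} we obtain $|E|_{-3}\lesssim K^{-1/2}$ and
\[
\big|[A,E]\big|_{-3}\lesssim K^{-2}+|A|_1\,|E-E^0|_{-4}\lesssim K^{-1/2}.
\]
Since $\dot E=A+\chi P_0$ and $|P_0|_0\le C$, the claim \eqref{eq:E} follows from \eqref{eq:band}.

\smallskip
\noindent\textbf{Step 4: closing the corrector.} Let $\rho(t)=1-\int_0^t\chi$, so that $A=\dot\rho P_0+\dot E$ on $[\delta,\tau]$. On $[\delta,2\tau/3]$ define
\[
\Gamma=\mathsf r(\rho P_0)\,\mathsf r(E).
\]
This matrix has width $4n$, and it agrees with the one from Step 1 at $t=\delta$. For large $K$ we have $|\Gamma-\Id|_{-1}\le C$ and $|\mathsf r(E)|_0\le2$. Applying \eqref{eq:r} to $\rho P_0$ and to $E$, we find
\[
\dot\Gamma+\Gamma A=\tfrac12\rho^2\dot\rho\,P_0^3\,\mathsf r(E)+\mathsf r(\rho P_0)\Big(\dot\rho\,[\mathsf r(E),P_0]+\tfrac12[\dot E,E]+\tfrac12E^2\dot E\Big).
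\]
Here $|P_0^3|_{-3}\le C\|\zeta\|^3$ and $\int|\dot\rho|=1$. By \eqref{eq:E}, the second term is $O(K^{-1/2})$ in the norm $|\cdot|_{-3}$. Thus
\begin{equation}\label{eq:step4}
\int_\delta^{2\tau/3}|\dot\Gamma+\Gamma A|_{-3}\,dt\le C\|\zeta\|^3+O(K^{-1/2}).
\end{equation}

At $t=2\tau/3$ we have $\rho=0$, so $|\Gamma-\Id|_{-3}\lesssim K^{-1/2}$. On $[2\tau/3,\tau]$, where $A=0$, we join $\Gamma(2\tau/3)$ to $\Id$ by a straight segment. This adds $O(K^{-1/2})$ to the integral. For large $K$, estimates \eqref{eq:step1} and \eqref{eq:step4} now give \eqref{eq:echo2}. \qed

\subsection{Proof of Proposition \ref{prop:phase}}

By Proposition \ref{prop:wp}, the function $w(t)=u(t)-\cW(t)u_0$ is bounded in $H_0^{s+3}$. Formula \eqref{eq:master} with $b=0$ and $\Gamma=\Id$ reads
\[
\cW(-T)u(T)-u_0=\cB(u_0)-\cW(-T)\cB(u(T))+\int_0^T\cW(-t)\big(\eta+\cB'(u)\eta+N_3(u)+N_4(u)\big)\,dt .
\]
We take the Fourier coefficient at $k=4^l>2n$, where $\hat\eta(k)=0$. By \eqref{eq:Q} and \eqref{eq:B3}, the terms involving $B_3$ and $N_4$ contribute $O(k^{-s-13/4})$.

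Next consider the terms involving $B_2$. The pairs with $k_*\ge k/2$ have $|m_2|\le Ck^{-4}$, so they contribute $O(k^{-s-4})$. If $k_*<k/2$, the larger frequency lies in $(k/2,3k/2)\setminus\{k\}$. Both $\hat u_0$ and $\hat\eta$ vanish on this set, so the corresponding factor is either zero or a coefficient of $w$. These pairs contribute $O(k^{-s-6})$.

Finally, in the term $N_3$ we have $e^{-it\omega(k)}\hat u(t,k)=\hat u_0(k)+O(k^{-s-3})$. Altogether,
\[
e^{-iT\omega(k)}\hat u(T,k)-\hat u_0(k)=i\,\hat u_0(k)\int_0^T\nu_k(u(t))\,dt+O(k^{-s-13/4}).
\]
Since $\hat u_0(k)=(2l)^{-1}k^{-s}$, the remainder is $o(k^{-3}\hat u_0(k))$. The conclusion follows from \eqref{eq:nu} and dominated convergence. \qed

\end{document}
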